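\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\DB}{D_{\textnormal{B}}}
\newcommand{\KL}{D_{\textnormal{KL}}}
\newcommand{\bG}{b_{\textnormal{G}}}

\begin{document}

\title{Second-Order Asymptotics of Adaptive Two-Sample Tests: Exact Region, Zero Dispersion, and a Linear Trade-Off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-sample test decides whether two unknown distributions on a finite alphabet coincide. When each distribution is sampled $N/2$ times and the type-I error is at most $\epsilon$, the logarithm of the type-II error of the Gutman test equals $-N\DB$ plus a penalty of order $\sqrt N$, where $\DB$ is the Bhattacharyya distance. This paper keeps the budget $N$ fixed but lets the experimenter choose the source of each observation on the basis of the earlier ones. First, the achievable second-order penalties are characterized. Second, it is shown that the Gutman test, which cannot be uniformly improved with equal sample sizes, is dominated by a two-stage procedure. For binary alphabets, the improvement is strict at almost every alternative. Third, it is shown that adaptive sampling can remove the $\sqrt N$ term altogether. For separated alternatives with a sharp and asymmetric least favorable pair, the minimax penalty is $(1/\theta-1+o(1))\ln(1/\epsilon)+O(1)$ for an explicit $\theta\in(0,1)$. In addition, the second-order term of tests based on non-invariant divergences is determined.
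\end{abstract}

\section{Introduction}

Two sources emit independent and identically distributed (i.i.d.) symbols from a finite alphabet, with unknown distributions $P_1$ and $P_2$. The two-sample problem is to test
\[
H_0\colon P_1=P_2\qquad\text{against}\qquad H_1\colon P_1\neq P_2 .
\]
Usually, each source is observed $n$ times, and the generalized likelihood ratio test is then the Gutman test \cite{Gut}. At a fixed type-I error, its type-II error exponent is twice the Bhattacharyya distance \cite{ZTM}, which no test can exceed \cite{Zhu}. Harsha, Ravi, and Koch \cite{HRK} recently computed the next term, which is of order $\sqrt n$, and showed that it is the same for all tests built on an invariant divergence. Motivated by their results on goodness-of-fit testing \cite{HRK25}, they asked whether other divergences can do better.

Behind this question lies a broader one: what is the best second-order behavior that can be obtained from $N=2n$ observations? We study it for the usual design and for designs in which the source of each observation may depend on the past. There are reasons to expect little from this freedom. It does not improve the error exponents for two simple hypotheses \cite{Hay}. For two binary sources, a large-deviations comparison of fixed allocations led Azriel, Mandel, and Rinott \cite{AMR} to recommend equal sample sizes. Wang, Ariu, and Proutiere \cite{WAP} proved that no adaptive rule for selecting the better of two binary sources has a uniformly better exponent than equal sampling.

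We show that adaptivity nevertheless changes the second-order term. A type-II error typically occurs when both sources look like the normalized geometric mean $P^*$ of $P_1$ and $P_2$. The Kullback--Leibler (KL) divergences $\KL(P^*\|P_1)$ and $\KL(P^*\|P_2)$ are in general different. Moving $O(\sqrt N)$ observations from one source to the other therefore shifts the log-likelihood by $O(\sqrt N)$, and the shift can be chosen to offset the fluctuation seen so far. This leads to three results.
\begin{enumerate}
\item The achievable second-order penalties are described by a Gaussian condition with one free control variable (Theorem~\ref{th:region}).
\item There is a procedure whose second-order term is never worse than that of the Gutman test, and is strictly better on an open set of alternatives. No test with equal sample sizes has this property (Theorem~\ref{th:gutman}).
\item Against separated alternatives, the minimax second-order term can be zero (Theorem~\ref{th:minimax}). Under a sharpness condition, the penalty is bounded in $N$ and grows linearly in $\ln(1/\epsilon)$, with a slope that we determine exactly (Theorem~\ref{th:linear}).
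\end{enumerate}

Adaptive choice of experiments goes back to Chernoff \cite{Che}, and it can improve error exponents when there are more than two hypotheses \cite{NAV}. The closest earlier work is by Kartik, Nayyar, and Mitra \cite{KNM}, from whom we take the idea of sampling so as to keep competing log-likelihood ratios level. They treat a simple null hypothesis and finitely many anomalies. In their model a $\sqrt N$ term remains, and the constants in the logarithmic terms are left open. Vanishing dispersion and linear exponents are known in channel coding with feedback \cite{Bur,PPV}, where they rely on a variable blocklength. Here, the number of observations is fixed. The decision rule behind Theorem~\ref{th:region} uses thresholds that depend on the alternative, as in \cite{LM}.

Section~\ref{sec:form} sets up the problem. Section~\ref{sec:region} gives the second-order region, and Section~\ref{sec:gutman} compares it with the Gutman test. Section~\ref{sec:sep} treats separated alternatives. Section~\ref{sec:noninv} returns to the question of \cite{HRK} on non-invariant divergences.

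\section{Problem Formulation}\label{sec:form}

Let $\mathcal Z$ be an alphabet of size $k\ge2$. Write $\bar\cP$ for the set of distributions on $\mathcal Z$ and $\cP$ for the strictly positive ones. An \emph{alternative} is a pair $h=(P_1,P_2)\in\cP^2$ with $P_1\ne P_2$, and $\cH_{\rm all}$ is the set of all alternatives. Let $\bar h\triangleq(P_2,P_1)$. A set of alternatives is \emph{symmetric} if it is closed under $h\mapsto\bar h$.

The budget $N$ is an even integer. At each time $t=1,\dots,N$, a \emph{procedure} chooses $\sigma_t\in\{+1,-1\}$ as a function of $Z_1,\dots,Z_{t-1}$ and of an independent random seed. It then observes $Z_t\sim P_1$ if $\sigma_t=+1$ and $Z_t\sim P_2$ otherwise. At the end, it accepts or rejects $H_0$. The procedure is \emph{balanced} if the signs $\sigma_t$ alternate, which is the setting of \cite{HRK}.

Let $\PP_h$ denote the law under $h$, and $\PP_P$ the law when $P_1=P_2=P$. Under $\PP_P$, the observations are i.i.d.\ whatever the procedure does. The error probabilities are
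\[
\alpha_N\triangleq\sup_{P\in\bar\cP}\PP_P[\text{reject}],\qquad \beta_N(h)\triangleq\PP_h[\text{accept}].
\]
With an alternative $h$ we associate
\[
\DB(h)\triangleq-\ln\sum_z\sqrt{P_1(z)P_2(z)},\qquad P_h^*\triangleq e^{\DB(h)}\sqrt{P_1P_2},\qquad \ell_h\triangleq\frac12\ln\frac{P_1}{P_2}.
\]
Let $\mu(h)$ and $V(h)$ be the mean and variance of $\ell_h$ under $P_h^*$. Then
\[
\mu(h)=\tfrac12\bigl[\KL(P_h^*\|P_2)-\KL(P_h^*\|P_1)\bigr],
\]
and for every $S\in\bar\cP$,
\begin{equation}\label{eq:pyth}
\tfrac12\bigl[\KL(S\|P_1)+\KL(S\|P_2)\bigr]=\DB(h)+\KL(S\|P_h^*).
\end{equation}
Replacing $h$ by $\bar h$ leaves $\DB$ and $P^*$ unchanged and changes the signs of $\ell$ and $\mu$. Finally, let $L_t(h)\triangleq\sum_{i\le t}\sigma_i\ell_h(Z_i)$.

\begin{lemma}\label{lem:id}
For every procedure, every alternative $h$, and every event $E$,
\[
\PP_h[E]=e^{-N\DB(h)}\,\EE_{P_h^*}\bigl[\mathbf 1_E\,e^{L_N(h)}\bigr].
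\]
\end{lemma}
\begin{IEEEproof}
Given the seed, $\sigma_t$ is a function of $z_1,\dots,z_{t-1}$, and the probability of $(z_1,\dots,z_N)$ under $h$ is $\prod_t e^{-\DB(h)}P_h^*(z_t)e^{\sigma_t\ell_h(z_t)}$.
\end{IEEEproof}

Since $e^{L}+e^{-L}\ge2$, every procedure with $\alpha_N\le\epsilon$ satisfies
\begin{equation}\label{eq:floor}
\max\{\beta_N(h),\beta_N(\bar h)\}\ge(1-\epsilon)e^{-N\DB(h)}.
\end{equation}
Hence adaptivity cannot raise the first-order term at both $h$ and $\bar h$, and we turn to the second-order term.

\begin{definition}
Let $0<\epsilon<1$, and let $\cH\subseteq\cH_{\rm all}$ be symmetric. A penalty $b\colon\cH\to\mathbb R$ is \emph{achievable} if there are procedures with $\alpha_N\le\epsilon$ and
\[
\limsup_{N\to\infty}\frac{\ln\beta_N(h)+N\DB(h)}{\sqrt N}\le b(h),\qquad h\in\cH .
\]
It is \emph{regular} if $\cH$ is the union of an increasing sequence of compact sets on each of which $b$ is continuous.
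\end{definition}

\subsection{Notation}
We write $\langle f,x\rangle=\sum_zf(z)x(z)$, and $\|\cdot\|$ denotes the $\ell_1$-norm. The point mass at $z$ is $e_z$. For $P\in\bar\cP$, the vector $G_P$ is centered Gaussian with covariance $\operatorname{diag}(P)-PP^{\mathsf T}$. It takes values in $\cT\triangleq\{x\in\mathbb R^{\mathcal Z}:\sum_zx(z)=0\}$. The functions $\mathsf Q^{-1}$ and $\mathsf Q^{-1}_{\chi^2_{k-1}}$ are the inverse tail probabilities of the standard normal and chi-square distributions. The symbols $O_p$ and $o_p$ denote orders in probability.

\section{The Second-Order Region}\label{sec:region}

For $P\in\cP$, let $\cH_P\triangleq\{h\in\cH:P_h^*=P\}$ and
\begin{equation}\label{eq:K}
K_b(P)\triangleq\bigl\{x\in\cT:\ \text{there is a } d\in\mathbb R\text{ with }\langle\ell_h,x\rangle+d\,\mu(h)\le b(h)\text{ for all }h\in\cH_P\bigr\}.
\end{equation}

\begin{theorem}\label{th:region}
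Let $\cH$ be symmetric. Every achievable penalty satisfies
\begin{equation}\label{eq:cond}
\Pr[G_P\in K_b(P)]\ge1-\epsilon\qquad\text{for all }P\in\cP .
\end{equation}
Conversely, every regular penalty satisfying \eqref{eq:cond} is achieved by two-stage procedures that alternate between the sources except during the last $O(N^{3/4})$ observations. Both statements hold for balanced procedures if $d$ is set to zero in \eqref{eq:K}.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:region}. The main idea is described next.
\end{IEEEproof}

\subsection{Proof Outline of Theorem~\ref{th:region}}
For $h\in\cH_P$ we have
\begin{equation}\label{eq:decomp}
\frac{L_N(h)}{\sqrt N}=\langle\ell_h,G_N\rangle+d_N\,\mu(h),\qquad
G_N\triangleq\frac1{\sqrt N}\sum_{t=1}^N\sigma_t(e_{Z_t}-P),\qquad d_N\triangleq\frac1{\sqrt N}\sum_{t=1}^N\sigma_t .
\end{equation}
By Lemma~\ref{lem:id}, the penalty $b$ essentially requires $L_N(h)\le\sqrt N\,b(h)$ on the acceptance event. No procedure can influence the limit law of $G_N$. The imbalance $d_N$, however, can be chosen after almost all of $G_N$ has been observed. This explains the quantifier in \eqref{eq:K}. The balanced case is an asymptotic counterpart of the classical complete class of tests with convex acceptance sections \cite{MT}.

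\section{Comparison with the Gutman Test}\label{sec:gutman}

In our normalization, the penalty of the Gutman test \cite[Th.~1]{HRK} is
\[
\bG(h)\triangleq r\sqrt{V(h)},\qquad r^2\triangleq\mathsf Q^{-1}_{\chi^2_{k-1}}(\epsilon).
\]
For $s>0$, let $h_s$ be the alternative whose components are proportional to $P_h^*e^{s\ell_h}$ and $P_h^*e^{-s\ell_h}$. Let $\mathcal S_+$ be the interior of $\{h:\mu(h_s)>0\text{ for all }s>0\}$. Define $\mathcal S_-$ in the same way with the opposite sign, and let $\mathcal S\triangleq\mathcal S_+\cup\mathcal S_-$.

\begin{theorem}\label{th:gutman}
Let $\cH=\cH_{\rm all}$.
\begin{enumerate}
\item If $b\le\bG$ is achievable by balanced procedures, then $b=\bG$.
\item There is an achievable $b\le\bG$ with $b<\bG$ everywhere on $\mathcal S$. The set $\mathcal S$ contains every $h$ for which $\ell_h$ takes two values and $\mu(h)\ne0$. In particular, it is nonempty for every $k$.
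\item If $\mu(h)=0$, or if $s\mapsto\mu(h_s)$ takes both signs, then every achievable $b\le\bG$ has $b(h)=\bG(h)$.
\item Let $\mathcal Z=\{0,1\}$, $p_j=P_j(1)$, and $p=P_h^*(1)$. The penalty that equals $\bG$ for $p_1+p_2=1$ and otherwise equals
\begin{equation}\label{eq:binary}
\frac1{1-2p}\cdot\frac{\ln\frac{p_1(1-p_1)}{p_2(1-p_2)}}{\ln\frac{p_1(1-p_2)}{p_2(1-p_1)}}\cdot\bG(h)
\end{equation}
is achievable, and the factor multiplying $\bG(h)$ lies in $(0,1)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:gutman}.
\end{IEEEproof}

The control behind \eqref{eq:binary} has a simple meaning: it makes the number of ones minus the number of zeros the same for the two sources. At every alternative with $p_1+p_2\ne1$, the type-II error is reduced by a factor $e^{-c\sqrt N}$ for some $c>0$. The procedure needs no knowledge of $P_1$ or $P_2$.

\section{Asymptotics for Separated Alternatives}\label{sec:sep}

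Now let $\cH\subset\cH_{\rm all}$ be nonempty, compact, and symmetric, and define
\[
\beta_N^*(\epsilon)\triangleq\inf_{\text{procedures with }\alpha_N\le\epsilon}\ \sup_{h\in\cH}\beta_N(h),\qquad D^*\triangleq\min_{h\in\cH}\DB(h).
\]
Let $\cM\triangleq\{h\in\cH:\DB(h)=D^*\}$ be the set of least favorable alternatives.

\begin{theorem}\label{th:minimax}
Let $b^*$ be the infimum of the constants $b$ that satisfy \eqref{eq:cond} with $\cM$ in place of $\cH$. Then
\[
\ln\beta_N^*(\epsilon)=-ND^*+b^*\sqrt N+o(\sqrt N).
\]
The same holds for balanced procedures with $d=0$. In particular, let $\cM=\{h^\circ,\bar h^\circ\}$. Then $b^*=\sqrt{V(h^\circ)}\,\mathsf Q^{-1}(\epsilon/2)$ for balanced procedures. For general procedures, $b^*$ has the same value if $\mu(h^\circ)=0$, whereas $b^*=0$ if $\mu(h^\circ)\ne0$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:region}.
\end{IEEEproof}

When the $\sqrt N$ term vanishes, we would like to know what replaces it. Call $h^\circ=(Q_1,Q_2)\in\cM$ \emph{sharp} if, for some $c_0>0$,
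\begin{equation}\label{eq:sharp}
\DB(h)\ge D^*+c_0\min\{\|h-h^\circ\|,\|h-\bar h^\circ\|\},\qquad h\in\cH .
\end{equation}
Define
\[
\varphi(s)\triangleq\sum_zQ_1(z)^{\frac{1+s}2}Q_2(z)^{\frac{1-s}2},\qquad
\Lambda(s)\triangleq\ln\frac{\min\{\varphi(s),\varphi(-s)\}}{\varphi(0)},\quad 0\le s\le1,
\]
and let $\bar\Lambda$ be the largest convex function below $\Lambda$ on $[0,1]$. We have $\bar\Lambda(0)=0$ and $\bar\Lambda(1)=D^*>0$. If $\mu(h^\circ)\ne0$, then $\Lambda$ is negative just to the right of zero. In this case, $\bar\Lambda$ has exactly one zero in $(0,1)$, which we denote by $\theta$.

\begin{theorem}\label{th:linear}
Let $h^\circ$ be sharp with $\mu(h^\circ)\ne0$. For every $\delta>0$, there are constants $c,C>0$ such that
\begin{equation}\label{eq:linear}
\Bigl|\ln\beta_N^*(\epsilon)+ND^*-\Bigl(\frac1\theta-1\Bigr)\ln\frac1\epsilon\Bigr|\le\delta\ln\frac1\epsilon+C
\end{equation}
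for all $N\ge C$ and all $\epsilon\in[e^{-cN},1/2]$. If $k=2$, then $\theta$ is the absolute value of the nonzero solution of $\varphi(s)=\varphi(0)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:linear}.
\end{IEEEproof}

For fixed $\epsilon$, Theorem~\ref{th:linear} says that $\beta_N^*(\epsilon)$ is within a constant factor of the bound \eqref{eq:floor}. For $\epsilon<1/2$, this beats even the balanced Neyman--Pearson test that is told both $h^\circ$ and $P^*_{h^\circ}$, whose penalty is $\sqrt{V(h^\circ)}\,\mathsf Q^{-1}(\epsilon)$. For $\epsilon=e^{-N\lambda}$, the upper and lower limits of $-\frac1N\ln\beta_N^*$ both equal
\[
D^*-(1/\theta-1)\lambda+o(\lambda)\qquad\text{as }\lambda\downarrow0 .
\]

\begin{remark}
Neither gain can be obtained with unequal sample sizes that are fixed in advance. Write $\ell,\mu,V$ for the quantities attached to $h^\circ$. If the signs $\sigma_t$ are deterministic, so is $d_N$ in \eqref{eq:decomp}. Shifting a centered Gaussian only lowers the probability of $[-b,b]$, so the converse in Appendix~\ref{app:region} still forces the penalty $\sqrt V\mathsf Q^{-1}(\epsilon/2)$.

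For $\epsilon=e^{-N\lambda}$, label the pair so that $\mu\sum_t\sigma_t\ge0$. Draw $Z_t$ from the law proportional to $P^*_{h^\circ}e^{s\sigma_t\ell}$, where $s=\sqrt{\lambda/V}$. This law has divergence $\lambda/2+o(\lambda)$ per observation from the null, so for small $\lambda$ the test accepts under it with probability tending to one. Under the same law, $L_N/N\ge\sqrt{\lambda V}-O(\lambda)$ with probability tending to one. By Lemma~\ref{lem:id}, the exponent is at most $D^*-\sqrt{\lambda V}+O(\lambda)$. Thus adaptivity also improves the first-order minimax exponent for all small $\lambda>0$.
\end{remark}

\begin{remark}
Theorem~\ref{th:linear} covers a common design problem: $k=2$, both success probabilities lie in $[p_-,p_+]\subset(0,1/2]$, and they differ by at least $\Delta\in(0,p_+-p_-)$. Indeed, $\DB=-\ln\cos(\phi(p_1)-\phi(p_2))$ with $\phi(p)=\arcsin\sqrt p$. For $p_1>p_2$, write
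\[
\phi(p_1)-\phi(p_2)=[\phi(p_1)-\phi(p_1-\Delta)]+[\phi(p_1-\Delta)-\phi(p_2)].
\]
The first bracket has a strictly negative derivative in $p_1$, and the second is at least $p_1-\Delta-p_2$. Hence $h^\circ=(p_+,p_+-\Delta)$ is sharp. Its components sum to less than one, so $\mu(h^\circ)\ne0$ by Appendix~\ref{app:gutman}. For $h^\circ=(0.5,0.1)$, one finds $\theta\approx0.165$.
\end{remark}

Theorem~\ref{th:linear} gives the slope of the exponent trade-off at $\lambda=0$. We have not determined the whole curve, nor the exact slope when \eqref{eq:sharp} fails.

\section{Divergence Tests with Non-Invariant Divergences}\label{sec:noninv}

Let $D$ be a divergence in the sense of \cite[Def.~1]{HRK}. In particular, it is smooth on $\cP^2$, and for each $P\in\cP$ there is a positive-definite quadratic form $q_P$ on $\cT$ with
\[
D(S\|R)=(1+o(1))\,q_P(S-R)\qquad\text{as }S,R\to P.
\]
Since empirical distributions may lie on the boundary, we assume that $D$ is extended to $\bar\cP^2$, with values in $[0,\infty]$, in such a way that $D(S_j\|R_j)\to0$ implies $\|S_j-R_j\|\to0$.

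\begin{proposition}\label{prop:div}
Let $\gamma>0$. Consider the balanced test that accepts if the empirical distributions of the two samples satisfy $D(\hat P_1\|\hat P_2)<4\gamma/N$. Its type-I error at $P\in\cP$ tends to $\Pr[q_P(G_P)\ge\gamma]$, and
\[
\lim_{N\to\infty}\frac{\ln\beta_N(h)+N\DB(h)}{\sqrt N}=\max\bigl\{\langle\ell_h,x\rangle:x\in\cT,\ q_{P_h^*}(x)\le\gamma\bigr\}.
\]
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:div}.
\end{IEEEproof}

The best $\gamma$ for a given set of null distributions is therefore the supremum, over that set, of the $(1-\epsilon)$-quantile of $q_P(G_P)$.

For $k\ge3$, take $D(S\|R)=q_R(S-R)$, with value $\infty$ for $R\notin\cP$. Here $q_R$ is chosen smooth in $R$, with fixed positive eigenvalues, not all equal, relative to the form $\sum_zx(z)^2/R(z)$. The quantile then does not depend on $P$. The ellipsoid $\{q_P\le\gamma\}$ and the ellipsoid of the Gutman test are different and have the same Gaussian measure, so neither contains the other. This non-invariant test thus beats the Gutman test at some alternatives and loses at others. By Theorem~\ref{th:gutman}, a uniform improvement requires a change of the sampling rule.

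\appendices

\section{Proof of Theorems~\ref{th:region} and \ref{th:minimax}}\label{app:region}

We treat general procedures. For balanced ones, set $d=0$ throughout.

\subsection{Converse}
Fix $P\in\cP$. For a finite $F\subseteq\cH_P$ and $\delta>0$, let $K_{F,\delta}$ be the set of $x\in\cT$ for which some $d$ satisfies $\langle\ell_h,x\rangle+d\mu(h)\le b(h)+\delta$ for all $h\in F$. This set is the projection of a polyhedron, so it is closed.

We first show that $K_b(P)=\bigcap_{F,\delta}K_{F,\delta}$. Let $x$ lie in the intersection. If $\mu$ vanishes on $\cH_P$, then $d=0$ shows that $x\in K_b(P)$. Otherwise, fix $h_0\in\cH_P$ with $\mu(h_0)\ne0$. For $F\supseteq\{h_0,\bar h_0\}$, the admissible values of $d$ form a nonempty compact interval. These intervals have the finite intersection property, and any common point shows that $x\in K_b(P)$. The other inclusion is clear.

In particular, $K_b(P)$ is closed. The family $\{K_{F,\delta}\}$ is directed downward and $\cT$ is second countable, so $K_b(P)$ is the intersection of a decreasing sequence of its members. It thus suffices to prove that $\Pr[G_P\in K_{F,\delta}]\ge1-\epsilon$.

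Suppose that $b$ is achieved. For $h\in F$, Lemma~\ref{lem:id} gives
\[
\PP_P\bigl[\text{accept},\ L_N(h)>\sqrt N(b(h)+\delta)\bigr]\le e^{N\DB(h)-\sqrt N(b(h)+\delta)}\beta_N(h)\to0 .
\]
By \eqref{eq:decomp}, it follows that $\liminf\PP_P[G_N\in K_{F,\delta}]\ge1-\epsilon$. The vectors $\sigma_t(e_{Z_t}-P)$ are bounded martingale differences, and their conditional covariance is $\operatorname{diag}(P)-PP^{\mathsf T}$ for either value of $\sigma_t$. The martingale central limit theorem \cite[Cor.~3.1]{HH} therefore shows that $G_N$ converges in distribution to $G_P$. Since $K_{F,\delta}$ is closed, the claim follows. The argument also applies along any subsequence of $N$.

\subsection{Achievability}
The following lemma serves for both theorems.

\begin{lemma}\label{lem:ach}
Let $\cH$ be compact, and let $b$ and $\psi\ge0$ be continuous on $\cH$. Suppose that \eqref{eq:cond} holds with $\cH^0\triangleq\{h\in\cH:\psi(h)=0\}$ in place of $\cH$. Then, for every $\delta>0$ and all sufficiently large $N$, there is a two-stage procedure with $\alpha_N\le\epsilon$ and
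\begin{equation}\label{eq:ach}
\beta_N(h)\le(N+1)^k\exp\bigl(-N\DB(h)+N\psi(h)+\sqrt N(b(h)+\delta)\bigr),\qquad h\in\cH .
\end{equation}
\end{lemma}
\begin{IEEEproof}
\emph{The procedure.} Let $m=2\lceil N^{3/4}\rceil$, and alternate between the sources for $N-m$ steps. Let $\hat P'$ be the empirical distribution of these $N-m$ observations, and set
\[
G'\triangleq N^{-1/2}\sum_{t\le N-m}\sigma_te_{Z_t},\qquad
\cH'\triangleq\bigl\{h\in\cH:\|P_h^*-\hat P'\|\le N^{-1/8},\ \psi(h)\le N^{-1/8}\bigr\}.
\]
Choose $d\in[-N^{1/8},N^{1/8}]$ to minimize
\[
\max_{h\in\cH'}\bigl\{\langle\ell_h,G'+d\hat P'\rangle-b(h)\bigr\},
\]
and call the minimum $W_N$. If $\cH'$ is empty, put $d=0$ and $W_N=-\infty$. Choose the last $m$ signs so that their sum is within $1$ of $d\sqrt N$. Let $\hat P$ be the empirical distribution of all $N$ observations, and accept if
\begin{equation}\label{eq:rule}
L_N(h)\le\sqrt N(b(h)+\delta)+N\psi(h)+N\KL(\hat P\|P_h^*)\qquad\text{for all }h\in\cH .
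\end{equation}

\emph{Type-II error.} We have $\prod_tP_h^*(z_t)=e^{-N\KL(\hat P\|P_h^*)}\prod_t\hat P(z_t)$. The sum of $\prod_t\hat P(z_t)$ over all sequences is at most the number of types, which is at most $(N+1)^k$. Hence Lemma~\ref{lem:id} and \eqref{eq:rule} give \eqref{eq:ach}.

\emph{Type-I error.} Since $\bar\cP$ is compact, it suffices to show that $\liminf\PP_{P_N}[\text{accept}]>1-\epsilon$ whenever $P_N\to P\in\bar\cP$ along a subsequence. Under $\PP_{P_N}$, both $\hat P'$ and $\hat P$ equal $P_N+O_p(N^{-1/2})$, and $G'$ converges in distribution to $G_P$ by Lindeberg's theorem. The second stage gives
\[
N^{-1/2}\sum_{t>N-m}\sigma_te_{Z_t}=dP_N+O_p(N^{-1/8})=d\hat P'+o_p(1).
\]
Thus, uniformly in $h\in\cH$,
\[
L_N(h)/\sqrt N=\langle\ell_h,G'+d\hat P'\rangle+o_p(1).
\]
In particular, $\max_h|L_N(h)|=O_p(N^{5/8})$. By Pinsker's inequality, with probability tending to one, the last two terms of \eqref{eq:rule} add up to at least $N^{3/4}/8$ for every $h\notin\cH'$. These alternatives therefore satisfy \eqref{eq:rule}. Consequently,
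\begin{equation}\label{eq:W}
\PP_{P_N}[\text{accept}]\ge\PP_{P_N}[W_N<\delta/2]-o(1).
\end{equation}

Let $\cH^0_P\triangleq\{h\in\cH^0:P_h^*=P\}$. Let $\mathcal O$ be the set of $x\in\cT$ for which some $d_0$ satisfies $\langle\ell_h,x+d_0P\rangle-b(h)<\delta/2$ for all $h\in\cH^0_P$. Suppose that $G'\to x\in\mathcal O$ and $\hat P'\to P$. Every limit point of a sequence $h_N\in\cH'$ lies in $\cH_P^0$. Comparing with the fixed choice $d_0$, we see that $W_N<\delta/2$ eventually. By Skorokhod's representation and Fatou's lemma, the limit inferior of the right-hand side of \eqref{eq:W} is at least $\Pr[G_P\in\mathcal O]$.

If $\cH_P^0$ is empty, then $\mathcal O=\cT$. Otherwise, $P\in\cP$ and $G_P$ has a positive density on $\cT$. In this case, $\mathcal O$ contains a neighborhood of fixed radius of the set $K_b(P)$ formed from $\cH^0$. Such a neighborhood either equals $\cT$ or has strictly larger probability than $K_b(P)$. In all cases, $\Pr[G_P\in\mathcal O]>1-\epsilon$.
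\end{IEEEproof}

To complete the proof of Theorem~\ref{th:region}, let $\cH_1\subseteq\cH_2\subseteq\cdots$ be the compact sets in the definition of regularity. Condition \eqref{eq:cond} passes to each of them. Apply Lemma~\ref{lem:ach} to $\cH_j$ with $\psi=0$ and $\delta=1/j$. Its conclusion holds for $N\ge N_j$, where we may take $N_1<N_2<\cdots$. Use the $j$th procedure for $N_j\le N<N_{j+1}$, and always accept for $N<N_1$. This achieves $b$.

For Theorem~\ref{th:minimax}, apply Lemma~\ref{lem:ach} with $\psi=\DB-D^*$ and any constant $b>b^*$. This gives the upper bound. The converse, applied to $\cM$ along a subsequence, gives the lower bound. If $\cM=\{h^\circ,\bar h^\circ\}$, the only constraint in \eqref{eq:K} is
\[
|\langle\ell_{h^\circ},x\rangle+d\mu(h^\circ)|\le b .
\]
When $d$ is free and $\mu(h^\circ)\ne0$, it can be met for every $x$ if $b\ge0$, and for no $x$ if $b<0$. In the other cases, the stated value of $b^*$ follows because $\langle\ell_{h^\circ},G_{P^*_{h^\circ}}\rangle$ has variance $V(h^\circ)$.

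\section{Proof of Theorem~\ref{th:gutman}}\label{app:gutman}

Fix $P\in\cP$. Let $\mathcal L_P$ be the space of functions with mean zero under $P$, with inner product $(f,g)=\EE_P[fg]$ and norm $|\cdot|$. The map $h\mapsto g=\ell_h-\mu(h)$ is a bijection from $\cH_P$ onto $\mathcal L_P\setminus\{0\}$. Its inverse is given by $P_1\propto Pe^g$ and $P_2\propto Pe^{-g}$. Under this map, $h_s$ corresponds to $sg$, we have $\bG=r|g|$, and
\[
\mu=\mu_P(g)\triangleq\tfrac12\bigl(\ln\EE_Pe^{-g}-\ln\EE_Pe^{g}\bigr).
\]
Identify $x\in\cT$ with $\xi=x/P\in\mathcal L_P$. Then $\langle\ell_h,x\rangle=(g,\xi)$, and $G_P$ becomes a standard Gaussian vector. The ball $\{|\xi|\le r\}$ has probability exactly $1-\epsilon$.

Both logarithms above lie in $[0,\max_z|g(z)|]$. With $P_{\min}=\min_zP(z)$, this and a Taylor expansion give
\begin{equation}\label{eq:mu}
|\mu_P(g)|\le\frac{|g|}{2\sqrt{P_{\min}}},\qquad \mu_P(sg)=-\frac{s^3}6\EE_P[g^3]+O(s^5)\quad(s\to0).
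\end{equation}

\subsection{Parts 1 and 3}
Let $b\le\bG$ be achievable, and let $\xi\in K_b(P)$ with control $d$. Then $(sg,\xi)+d\mu_P(sg)\le rs|g|$ for all $g$ and all $s>0$. Dividing by $s$ and letting $s\to0$ shows that $|\xi|\le r$. So $K_b(P)$ is a closed subset of the ball, and its probability is at least $1-\epsilon$. It must therefore be the whole ball.

Now fix $g$, and let $d$ be a control for $\xi=rg/|g|$. Then
\[
rs|g|+d\mu_P(sg)\le b(h_s)\le rs|g|,\qquad s>0 .
\]
For balanced procedures, $d=0$. If $\mu_P(sg)$ takes both signs, these inequalities also force $d=0$. In these two cases, and also when $\mu_P(g)=0$, the choice $s=1$ gives $b(h)=\bG(h)$.

\subsection{Part 2}
Let $\mathcal U$ be the set of pairs $(P,u)$ with $u\in\mathcal L_P$ and $|u|=1$. Equip it with the Euclidean distance between the vectors $(P,\sqrt P\,u)$. For a common $P$, this distance is $|u-v|$. The sets $\mathcal S_\pm$ consist of the rays through disjoint open sets $\mathcal U_\pm\subseteq\mathcal U$. Let $\omega_\pm(P,u)$ be the minimum of $1$ and the distance from $(P,u)$ to $\mathcal U\setminus\mathcal U_\pm$. For $0\le\varrho\le r$, define
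\[
d(P,\varrho u)\triangleq\tfrac12\varrho\sqrt{P_{\min}}\,\bigl(\omega_-(P,u)^2-\omega_+(P,u)^2\bigr),\qquad
b(h)\triangleq\max_{|\xi|\le r}\bigl\{(g,\xi)+d(P,\xi)\mu_P(g)\bigr\}.
\]
The function $b$ is continuous, and $K_b(P)$ contains the ball. By Theorem~\ref{th:region}, $b$ is achievable.

It remains to compare the expression in braces with $\bG=rs$, where $g=sv$, $|v|=1$, and $\xi=\varrho u$. There are three cases.
\begin{itemize}
\item If $d(P,\xi)=0$, the expression is at most $rs$. Equality requires $\varrho=r$ and $u=v$, and then $h\notin\mathcal S$.
\item Suppose that $d(P,\xi)\ne0$, and let $\omega$ be the nonzero one of $\omega_\pm(P,u)$. If $|u-v|<\omega$, then $(P,v)$ lies in the same set $\mathcal U_\pm$ as $(P,u)$. Hence $d(P,\xi)\mu_P(g)<0$, and the expression is less than $rs$.
\item If $d(P,\xi)\ne0$ and $|u-v|\ge\omega$, then $(u,v)\le1-\omega^2/2$. By \eqref{eq:mu}, the expression is at most $s\varrho(1-\omega^2/4)<rs$.
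\end{itemize}
Since the maximum is attained, we obtain $b\le\bG$, with strict inequality on $\mathcal S$.

Finally, let $g=a(\mathbf 1_A-p)$, where $p=P(A)\le1/2$ and $a\ne0$. If $p=1/2$, then $\mu_P(g)=0$. If $p<1/2$, then for all odd $j\ge3$,
\[
\EE_P(\mathbf 1_A-p)^j=p(1-p)\bigl[(1-p)^{j-1}-p^{j-1}\bigr]>0 .
\]
Expanding $\EE_P\sinh(sg)$ shows that $\mu_P(sg)$ has the sign of $-a$ for all $s>0$. The function $\mu_P(su)/\min\{s,s^3\}$ extends continuously to $\mathcal U\times[0,\infty]$, with values $-\EE_P[u^3]/6$ at $s=0$ and $-(\max u+\min u)/2$ at $s=\infty$. For $u=g/|g|$, these two values also have the sign of $-a$. Since $[0,\infty]$ is compact, the sign persists in a neighborhood of $(P,u)$. Hence $h\in\mathcal S$.

\subsection{Part 4}
Write $\ell_h(z)=a(z-c)$, so that $\mu(h)=a(p-c)$ and $V(h)=a^2p(1-p)$. Since
\[
1-2c=\frac{\ell_h(1)+\ell_h(0)}{\ell_h(1)-\ell_h(0)},
\]
the factor in \eqref{eq:binary} is $(1-2c)/(1-2p)$. Note that $1-2p$ has the sign of $1-p_1-p_2$.

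By exchanging symbols and sources, we may assume that $p<1/2$ and $a>0$. Then $\mu(h)<0$ by the previous paragraph, so $c>p$. Moreover,
\[
p_1(1-p_1)-p_2(1-p_2)=(p_1-p_2)(1-p_1-p_2)>0,
\]
so $c<1/2$. The factor therefore lies in $(0,1)$.

For $x(1)=-x(0)=y$, choose $d=y/(1/2-p)$. Then
\[
\langle\ell_h,x\rangle+d\mu(h)=ay\,\frac{1-2c}{1-2p}.
\]
For $p=1/2$, choose $d=0$. In both cases, $K_b(P)$ contains the ball $|y|\le r\sqrt{p(1-p)}$. The penalty is continuous on each set $\{p=1/2\}\cup\{|p-1/2|\ge1/j\}$, so it is regular. Theorem~\ref{th:region} completes the proof.

\section{Proof of Theorem~\ref{th:linear}}\label{app:linear}

Write $P^\circ$, $\ell$, $\mu$, and $L_t$ for the quantities attached to $h^\circ$, and let $B=\max_z|\ell(z)|$. For $a\in\{+1,-1\}$, let
\[
\Lambda_a(s)\triangleq\ln\EE_{P^\circ}\,e^{as\ell}=\ln\frac{\varphi(as)}{\varphi(0)},
\]
so that $\Lambda=\min_a\Lambda_a$. We use the convention $\operatorname{sgn}0=+1$. Both bounds rest on estimates of $\EE\min\{e^{|L_N|},e^\kappa\}$ for a threshold $\kappa$.

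\subsection{Lower Bound on $\beta_N^*$}
Let $\nu>0$ be the slope of a supporting line of $\bar\Lambda$ at $\theta$. Then $\Lambda_a(s)\ge\nu(s-\theta)$ for both values of $a$ and all $s\in[0,1]$. The minimax theorem and the identity $\Lambda_a(s)=\max_R\{s\EE_R[a\ell]-\KL(R\|P^\circ)\}$ give
\[
\max_{R\in\bar\cP}\bigl\{\min\{\EE_R[a\ell],\nu\}-\KL(R\|P^\circ)\bigr\}
=\min_{0\le s\le1}\bigl\{\Lambda_a(s)+(1-s)\nu\bigr\}\ge(1-\theta)\nu .
\]
Let $R_a$ attain the maximum, and let $v_a=\EE_{R_a}[a\ell]$.

Consider any procedure with $\alpha_N\le\epsilon$. Fix an integer $0\le m\le N$, and set $\kappa=\nu m$. Define a law $\mathbb Q$ as follows. The first $N-m$ observations are i.i.d.\ with law $P^\circ$. For $t>N-m$, the observation $Z_t$ has conditional law $R_{a_t}$, where $a_t=\sigma_t\operatorname{sgn}L_{N-m}$. Then
\[
|L_N|\ge\sum_{t>N-m}a_t\ell(Z_t)=\sum_{t>N-m}v_{a_t}+M,
\]
where $M$ is a sum of $m$ martingale differences under $\mathbb Q$, so that $\EE_{\mathbb Q}|M|\le B\sqrt m$. It follows that
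\[
\min\{|L_N|,\kappa\}\ge\sum_{t>N-m}\min\{v_{a_t},\nu\}-|M| .
\]
Moreover, $\KL(\mathbb Q\|\PP_{P^\circ})=\EE_{\mathbb Q}\sum_{t>N-m}\KL(R_{a_t}\|P^\circ)$. By Jensen's inequality,
\begin{equation}\label{eq:low}
\ln\EE_{P^\circ}\min\{e^{|L_N|},e^\kappa\}\ge\EE_{\mathbb Q}\min\{|L_N|,\kappa\}-\KL(\mathbb Q\|\PP_{P^\circ})\ge(1-\theta)\nu m-B\sqrt m .
\end{equation}
On the other hand, splitting according to the decision and applying Lemma~\ref{lem:id} gives
\begin{equation}\label{eq:low2}
\EE_{P^\circ}\min\{e^{|L_N|},e^\kappa\}\le e^{ND^*}\bigl(\beta_N(h^\circ)+\beta_N(\bar h^\circ)\bigr)+\epsilon e^\kappa .
\end{equation}

Let $\Gamma=\ln(1/\epsilon)$, and let $m\ge0$ be the largest integer with $\theta\nu m+B\sqrt m\le\Gamma-\ln2$. Then $m\le N$ provided that $\Gamma\le\theta\nu N$, and $\nu m=\Gamma/\theta-O(1+\sqrt\Gamma)$. With this choice, $\epsilon e^\kappa\le\frac12e^{(1-\theta)\nu m-B\sqrt m}$. Combining \eqref{eq:low} and \eqref{eq:low2} yields
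\[
\ln\beta_N^*(\epsilon)\ge-ND^*+(1/\theta-1)\Gamma-O(1+\sqrt\Gamma),
\]
which implies the lower bound in \eqref{eq:linear}.

\subsection{Upper Bound on $\beta_N^*$}
Fix $\theta'\in(0,\theta)$. We prove that $\ln\beta_N^*\le-ND^*+(1/\theta'-1)\ln(1/\epsilon)+C$ in the stated range. Taking $\theta'$ close to $\theta$ then gives \eqref{eq:linear}. All constants below may depend on $\cH$ and $\theta'$, but not on $N$ or $\epsilon$.

\emph{1) Choice of parameters.} There exist $0<s_1<\theta'<s_2\le1$ and $\nu>0$ such that
\begin{equation}\label{eq:chord}
\Lambda(s_i)<\nu(s_i-\theta'),\qquad i=1,2 .
\end{equation}
If $\Lambda(\theta')<0$, take $\nu=1$ and $s_1,s_2$ close to $\theta'$. Suppose instead that $\Lambda(\theta')\ge0$. One of the two functions $\Lambda_a$ is positive on $(0,1]$ by Jensen's inequality, and the other is convex and vanishes at zero. Hence $\Lambda\ge0$ on $[\theta',1]$. Since $\bar\Lambda(\theta')<0$, some chord of $\Lambda$ with endpoints $s_1<\theta'<s_2$ is negative at $\theta'$. Necessarily $\Lambda(s_1)<0\le\Lambda(s_2)$, so $s_1>0$, and the slope $\nu$ of the chord is positive and satisfies \eqref{eq:chord}.

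Choose signs $a_1,a_2$ with $\Lambda_{a_i}(s_i)=\Lambda(s_i)$. By continuity, there is an $\eta>0$ such that
\begin{equation}\label{eq:mgf}
\EE_P\,e^{a_is_i\ell}\le e^{\nu(s_i-\theta')},\qquad i=1,2,\quad\|P-P^\circ\|\le2\eta .
\end{equation}
Since $\cH$ is compact, there is a $C_0$ such that $|\ln(P_j(z)/Q_j(z))|\le C_0\|h-h^\circ\|$ for all $h\in\cH$, $j$, and $z$. We decrease $\eta$ so that $6\eta C_0\le c_0$.

By \eqref{eq:pyth} and \eqref{eq:sharp}, the continuous function $\frac12[\KL(S\|P_1)+\KL(S\|P_2)]$ exceeds $D^*$ on the compact set where $h\in\cH$ and $\|S-P^\circ\|\ge\eta$. By uniform continuity, there are $\zeta>0$ and $0<\eta_1<\min\{\eta,1/4\}$ such that
\begin{equation}\label{eq:far}
\frac{1-2\eta_1}2\bigl[\KL(S_1\|P_1)+\KL(S_2\|P_2)\bigr]\ge D^*+\zeta
\end{equation}
whenever $h\in\cH$, $\|S_1-P^\circ\|\ge\eta$, and $\|S_1-S_2\|\le\eta_1$. Let $m=2\lceil\eta_1N/2\rceil$, so that $m\le2\eta_1N$ for large $N$.

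\emph{2) The procedure.} Fix a threshold $\kappa\ge0$. Alternate between the sources for $N-m$ steps, and let $\hat P_1,\hat P_2$ be the empirical distributions of the two resulting samples. For $N-m\le t\le N$, define
\[
w_t\triangleq|L_t|-\kappa+\nu(N-t).
\]
For $N-m\le t<N$, choose $\sigma_{t+1}=a_1\operatorname{sgn}L_t$ if $w_t\ge0$, and $\sigma_{t+1}=a_2\operatorname{sgn}L_t$ otherwise. Reject $H_0$ if
\[
\|\hat P_1-\hat P_2\|>\eta_1,\qquad\text{or if both}\quad\|\hat P_1-P^\circ\|\le\eta\ \text{ and }\ |L_N|>\kappa .
\]

\emph{3) The main estimate.} We claim that there are $c_1,C_1>0$ such that, for large $N$,
\begin{equation}\label{eq:key}
\EE_P\min\{e^{|L_N|-\kappa},1\}\le C_1e^{-\theta'\kappa},\qquad\|P-P^\circ\|\le2\eta,\quad0\le\kappa\le c_1N .
\end{equation}
Let
\[
\Phi_t\triangleq e^{-\theta'\nu(N-t)}\min\{e^{s_1w_t},e^{s_2w_t}\},\qquad\rho\triangleq\min\{\theta'-s_1,s_2-\theta'\}.
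\]
Since $0<s_i\le1$, we have $\Phi_N\ge\min\{e^{|L_N|-\kappa},1\}$. At time $t$, the sampling rule uses an index $i$ that attains the minimum in $\Phi_t$.

If $|L_t|\ge B$, then $w_{t+1}=w_t+a_i\ell(Z_{t+1})-\nu$. By \eqref{eq:mgf}, the conditional expectation of $\Phi_{t+1}$ given the past is then at most
\[
e^{-\theta'\nu(N-t-1)}\,e^{s_i(w_t-\nu)}\,e^{\nu(s_i-\theta')}=\Phi_t .
\]
If $|L_t|<B$, then $|L_{t+1}|<2B$. Writing $\tau=N-t-1$, we get
\[
\Phi_{t+1}\le e^{2B-\theta'\kappa}\min_ie^{(s_i-\theta')(\nu\tau-\kappa)}\le e^{2B-\theta'\kappa}\,e^{-\rho|\nu\tau-\kappa|}.
\]
The sum of $e^{-\rho|\nu\tau-\kappa|}$ over all integers $\tau$ is bounded uniformly in $\kappa$. Hence, given the first stage, the conditional expectation of $\Phi_N$ is at most $\Phi_{N-m}+C_2e^{-\theta'\kappa}$. Furthermore,
\[
\Phi_{N-m}\le\exp\bigl(-\theta'\kappa+s_1|L_{N-m}|-(\theta'-s_1)(\nu m-\kappa)\bigr),
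\]
which is at most $e^{-\theta'\kappa}$ if $\kappa\le\nu m/2$ and $|L_{N-m}|\le\rho\nu m/2$.

The first stage is balanced, so $L_{N-m}$ has mean zero under every $\PP_P$. By Hoeffding's inequality, $\PP_P[|L_{N-m}|>\rho\nu m/2]\le2e^{-c_2N}$ for some $c_2>0$. On this exceptional event, we bound the minimum in \eqref{eq:key} by $1$. This proves \eqref{eq:key} with $C_1=C_2+3$ and $c_1=\min\{c_2,\nu\eta_1/2\}$.

From now on, let $\kappa=\ln(2C_1/\epsilon)/\theta'$. If $c$ is small, $N$ is large, and $\epsilon\ge e^{-cN}$, then $\kappa\le c_1N$.

\emph{4) Type-I error.} By Hoeffding's inequality, the event $\|\hat P_1-\hat P_2\|>\eta_1$ has exponentially small probability, uniformly in $P\in\bar\cP$. The same is true of the event $\|\hat P_1-P^\circ\|\le\eta$, uniformly over $\|P-P^\circ\|>2\eta$. For small $c$ and large $N$, each of these probabilities is at most $\epsilon/2$. If $\|P-P^\circ\|\le2\eta$, then \eqref{eq:key} gives $\PP_P[|L_N|>\kappa]\le\epsilon/2$. Hence $\alpha_N\le\epsilon$.

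\emph{5) Type-II error.} Fix $h=(P_1,P_2)\in\cH$. Split the acceptance event into $E_{\rm far}$, on which $\|\hat P_1-P^\circ\|>\eta$, and the remaining part $E_{\rm near}$. By \eqref{eq:far} and the method of types, for large $N$,
\[
\PP_h[E_{\rm far}]\le(N+1)^{2k}e^{-N(D^*+\zeta)}\le e^{-ND^*}.
\]

For $E_{\rm near}$, suppose that the minimum in \eqref{eq:sharp} is attained at $h^\circ$. The case of $\bar h^\circ$ is the same with $Q_1$ and $Q_2$ exchanged. Let $n_j(z)$ be the number of times that source $j$ produced $z$ during the whole experiment. On $E_{\rm near}$,
\[
\sum_{j=1}^2\Bigl\|\frac{n_j}N-\frac{P^\circ}2\Bigr\|\le\frac\eta2+\eta+\frac{2m}N\le6\eta .
\]
By \eqref{eq:pyth} and \eqref{eq:sharp},
\[
\frac12\sum_{j=1}^2\EE_{P^\circ}\ln\frac{P_j}{Q_j}=D^*-\DB(h)-\KL(P^\circ\|P_h^*)\le-c_0\|h-h^\circ\| .
\]
On $E_{\rm near}$, the log-likelihood ratio of $h$ to $h^\circ$ therefore satisfies
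\[
\sum_{j,z}n_j(z)\ln\frac{P_j(z)}{Q_j(z)}\le N(6\eta C_0-c_0)\|h-h^\circ\|\le0 .
\]
Since $|L_N|\le\kappa$ on $E_{\rm near}$, Lemma~\ref{lem:id} and \eqref{eq:key} give
\[
\PP_h[E_{\rm near}]\le\PP_{h^\circ}[|L_N|\le\kappa]\le e^{-ND^*+\kappa}\,\EE_{P^\circ}\min\{e^{|L_N|-\kappa},1\}\le C_1e^{-ND^*+(1-\theta')\kappa}.
\]
Adding the two parts and inserting the value of $\kappa$ proves the upper bound.

\subsection{Binary Alphabets}
For $k=2$, the function $\varphi(s)-\varphi(-s)$ is a sum of at most four real exponentials. It is not identically zero because $\mu\ne0$, so it has at most three real zeros. These zeros are $0$ and $\pm1$. Hence the same sign $a$ attains the minimum in $\Lambda$ throughout $[0,1]$. It follows that $\bar\Lambda=\Lambda=\Lambda_a$, and so $\varphi(a\theta)=\varphi(0)$.

\section{Proof of Proposition~\ref{prop:div}}\label{app:div}

For a balanced test, $G_N=\frac{\sqrt N}2(\hat P_1-\hat P_2)$ and $L_N(h)=\sqrt N\langle\ell_h,G_N\rangle$. Under $\PP_P$ with $P\in\cP$, we have $\frac N4D(\hat P_1\|\hat P_2)=q_P(G_N)+o_p(1)$. This gives the limit of the type-I error.

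Let $P=P_h^*$, let $b>0$ be the maximum in the statement, and let $\delta>0$. The open set $\{x\in\cT:q_P(x)<\gamma,\ \langle\ell_h,x\rangle>b-\delta\}$ is nonempty. Hence $\PP_P[\text{accept},\ L_N(h)>\sqrt N(b-\delta)]$ stays bounded away from zero. By Lemma~\ref{lem:id}, the limit inferior is at least $b-\delta$.

For the upper bound, our assumption on $D$ implies that $\|\hat P_1-\hat P_2\|\to0$ uniformly on the acceptance event. On this event, therefore, $L_N(h)=o(N)$. For any $\eta>0$, the event $\|\hat P_1-P\|>\eta$ has exponentially small probability under $\PP_P$, so its contribution to the expectation in Lemma~\ref{lem:id} tends to zero. If $\eta$ is small and $N$ is large, then $q_P(G_N)\le(1+\delta)\gamma$ on the rest of the acceptance event. There, $L_N(h)\le\sqrt{(1+\delta)N}\,b$. Letting $\delta\to0$ completes the proof.

\begin{thebibliography}{99}
\bibitem{Gut} M.~Gutman, ``Asymptotically optimal classification for multiple tests with empirically observed statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~2, pp.~401--408, 1989.
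\bibitem{ZTM} L.~Zhou, V.~Y.~F. Tan, and M.~Motani, ``Second-order asymptotically optimal statistical classification,'' \emph{Inf. Inference}, vol.~9, no.~1, pp.~81--111, 2020.
\bibitem{Zhu} S.~Zhu, B.~Chen, Z.~Chen, and P.~Yang, ``Asymptotically optimal one- and two-sample testing with kernels,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~4, pp.~2074--2092, 2021.
\bibitem{HRK} K.~V. Harsha, J.~Ravi, and T.~Koch, ``Second-order asymptotics of two-sample tests,'' arXiv:2601.09196, 2026.
\bibitem{HRK25} K.~V. Harsha, J.~Ravi, and T.~Koch, ``On the second-order asymptotics of the Hoeffding test and other divergence tests,'' \emph{IEEE Trans. Inf. Theory}, vol.~71, no.~10, pp.~7459--7483, 2025.
\bibitem{Hay} M.~Hayashi, ``Discrimination of two channels by adaptive methods and its application to quantum system,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~8, pp.~3807--3820, 2009.
\bibitem{AMR} D.~Azriel, M.~Mandel, and Y.~Rinott, ``Optimal allocation to maximize the power of two-sample tests for binary response,'' \emph{Biometrika}, vol.~99, no.~1, pp.~101--113, 2012.
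\bibitem{WAP} P.-A. Wang, K.~Ariu, and A.~Proutiere, ``On universally optimal algorithms for A/B testing,'' in \emph{Proc. Int. Conf. Mach. Learn.}, 2024.
\bibitem{Che} H.~Chernoff, ``Sequential design of experiments,'' \emph{Ann. Math. Stat.}, vol.~30, no.~3, pp.~755--770, 1959.
\bibitem{NAV} S.~Nitinawarat, G.~K. Atia, and V.~V. Veeravalli, ``Controlled sensing for multihypothesis testing,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~10, pp.~2451--2464, 2013.
\bibitem{KNM} D.~Kartik, A.~Nayyar, and U.~Mitra, ``Testing for anomalies: Active strategies and non-asymptotic analysis,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2020, pp.~1277--1282.
\bibitem{Bur} M.~V. Burnashev, ``Data transmission over a discrete channel with feedback. Random transmission time,'' \emph{Probl. Inf. Transm.}, vol.~12, no.~4, pp.~250--265, 1976.
\bibitem{PPV} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Feedback in the non-asymptotic regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, pp.~4903--4925, 2011.
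\bibitem{LM} E.~Levitan and N.~Merhav, ``A competitive Neyman--Pearson approach to universal hypothesis testing with applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~8, pp.~2215--2229, 2002.
\bibitem{MT} T.~K. Matthes and D.~R. Truax, ``Tests of composite hypotheses for the multivariate exponential family,'' \emph{Ann. Math. Stat.}, vol.~38, no.~3, pp.~681--697, 1967.
\bibitem{HH} P.~Hall and C.~C. Heyde, \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\end{thebibliography}

\end{document}
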